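# The Price of the Random Denominator in Bandwidth Selection Based on ASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how closely a data-driven bandwidth can match, in the worst case, the bandwidth that minimizes the average square error (ASE) of the Nadaraya–Watson estimator. Regret is the excess of $(n\,\mathrm{ASE})^{1/2}$ over its minimum. Suppose that the errors are normal, the design lies on a circle, the regression function ranges over a ball of $C^2$, and bandwidths lie in $[n^{-1+\delta},n^{-\delta}]$. Cross validation has bounded expected regret if the design is equally spaced or has a density with a small Lipschitz constant. Over a Hölder class of design densities of any order $\alpha<1$, the minimax regret is unbounded and depends on the kernel. Its exact order is $\sqrt{\log\log n}$ for the normal kernel and $\sqrt{\log n}$ for the Epanechnikov, biweight and triweight kernels. Cross validation attains both orders. With the normal kernel and known variance, Mallows' criterion keeps the bound $\sqrt{\log\log n}$ for every design in $\mathbb R^d$, every bounded regression function and every compact range of bandwidths.

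*Keywords:* ASE, Cross validation, Kernel regression, Minimax regret, Random design

## 1. Introduction

Consider observations $Y_i=m(X_i)+\epsilon_i$, $1\le i\le n$, the Nadaraya–Watson estimator and its ASE:

$$\hat m_h(x)=\frac{\sum_iK\{(x-X_i)/h\}Y_i}{\sum_iK\{(x-X_i)/h\}},\qquad d_A(h)=n^{-1}\sum_j[\hat m_h(X_j)-m(X_j)]^2 .$$

Let $\hat h_0$ minimize $d_A$ over a set $H$ of bandwidths. Cross validation estimates $\hat h_0$ by the minimizer $\hat h$ over $H$ of

$$CV(h)=n^{-1}\sum_j[Y_j-\hat m_{j,h}(X_j)]^2,$$

where $\hat m_{j,h}$ is computed without the $j$th observation.

Härdle and Marron (1985) proved that this rule is optimal to first order. Härdle, Hall and Marron (1988) showed that $n^{3/10}(\hat h-\hat h_0)$ is asymptotically normal for an equally spaced design, where no denominator is needed. Kim (2001) carried that theorem over to random design by arguing that the denominator may be replaced by the design density $f$. Efficiency bounds for estimating a random optimal bandwidth in smooth models are given by Hall and Johnstone (1992).

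Kim's result suggests that the random denominator does not make $\hat h_0$ harder to track. His assumptions place no smoothness condition on $f$, although his Lemma 3 uses an estimation rate for $f$ that calls for two derivatives. This leads to our question: what does the denominator cost in the worst case, and on what does the cost depend? We measure the performance of a selector $\tilde h\in H$ by its regret

$$\Delta(\tilde h)=\{n\,d_A(\tilde h)\}^{1/2}-\{n\,d_A(\hat h_0)\}^{1/2}.$$

The benchmark on this scale is due to Kneip (1994). For ordered smoothers, which are symmetric, commuting and totally ordered matrices, Mallows' criterion has regret $O_p(1)$ uniformly in $m$. Bellec and Yang (2019) developed this theory for aggregation. Nadaraya–Watson matrices on an irregular design are in general neither symmetric nor commuting.

For general finite families of linear smoothers, the known remainders involve the logarithm of the number of candidates (Arlot and Bach, 2009; Bellec, 2018; Cauchois, Ali and Duchi, 2021). A grid that resolves $\hat h_0$ on our scale has polynomially many points, so these bounds correspond to regret $\sqrt{\log n}$. Bellec (2018) shows that the logarithm is needed for certain families, which does not settle the matter for the bandwidths of one kernel. Conn and Li (2017) treat a continuum of bandwidths, but for $K$-fold cross validation and prediction error.

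We determine the order of the minimax regret for rough design densities. Kneip's bound fails for every selector. The generic bound $\sqrt{\log n}$ is exact for the usual polynomial kernels, and it drops to $\sqrt{\log\log n}$ for the normal kernel.

## 2. Asymptotic results

To separate the effect of the design from boundary effects, Theorems 1 and 2 are set on the circle $\mathbb T=\mathbb R/\mathbb Z$, with no weight function. Differences are reduced to $[-1/2,1/2)$. We use the following assumptions.

(a) The $\epsilon_i$ are iid $N(0,\sigma^2)$ and independent of the design.

(b) $K$ is the standard normal density, or a symmetric, compactly supported, Lipschitz probability density whose derivative has bounded variation.

(c) The design lies in $\mathbb T$, and $H=H_n=[n^{-1+\delta},n^{-\delta}]$ with $0<\delta<1/5$. The function $m$ ranges over a ball $\mathcal M$ of $C^2(\mathbb T)$, with any centre and any positive radius.

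Assumption (b) covers every kernel allowed by Kim (2001). It also covers

$$K(u)\propto(1-u^2)_+^p,\qquad p\ge1. \tag{2.1}$$

We put $0/0=0$. If a minimum is not attained, $\hat h$ is arbitrary and $d_A(\hat h_0)$ means the infimum. For $0<\alpha\le1$ and $0<\eta\le1/2$, let $\mathcal F_\alpha(\eta)$ be the class of densities on $\mathbb T$ with $|f(x)-f(x')|\le\eta|x-x'|^\alpha$. Such densities lie between $1/2$ and $3/2$.

**Theorem 1.** *Assume (a)–(c). The following bounds hold uniformly over $m\in\mathcal M$ and over the stated designs.*

*(i) $E\Delta(\hat h)=O(1)$ if $X_i=i/n$, or if the $X_i$ are iid with density in $\mathcal F_1(\eta_0)$. Here $\eta_0>0$ depends only on $K$.*

*(ii) $E\Delta(\hat h)=O(\sqrt{\log n})$ if the $X_i$ are iid with density $1/2\le f\le2$.*

*(iii) $E\Delta(\hat h)=O(\sqrt{\log\log n})$ for the designs in (ii) if $K$ is normal.*

Part (ii) is the generic bound, included for comparison. The next theorem supplies the matching lower bounds.

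**Theorem 2.** *Assume (a)–(c) with iid design, and fix $0<\alpha<1$ and $0<\eta\le1/2$. There is $c>0$ such that, for all large $n$,*

$$\inf_{\tilde h}\ \sup_{f\in\mathcal F_\alpha(\eta),\ m\in\mathcal M}E\Delta(\tilde h)\ \ge\ c\sqrt{\log\log n}.$$

*For the kernels (2.1) the right side may be replaced by $c\sqrt{\log n}$. The infimum is over all selectors with values in $H_n$, including those that know $f$ and $\sigma$.*

The minimax regret therefore has the following orders, and cross validation attains each entry.

| Design | Normal kernel | Kernels (2.1) |
|---|---|---|
| equally spaced, or $\mathcal F_1(\eta_0)$ | $O(1)$ | $O(1)$ |
| $\mathcal F_\alpha(\eta)$, $\alpha<1$ | $\asymp\sqrt{\log\log n}$ | $\asymp\sqrt{\log n}$ |

In the second row, no kernel satisfying (b) has a smaller order than the normal kernel. For that kernel the upper bound survives with no condition on the design at all. Let $S_h$ be the matrix with $(S_hY)_j=\hat m_h(X_j)$.

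**Theorem 3.** *Assume (a). Let $X_1,\dots,X_n$ be arbitrary points of $\mathbb R^d$ or $\mathbb T$, let $K(u)\propto e^{-|u|^2/2}$, and let $H$ be any compact subset of $(0,\infty)$. Let $\hat h_C$ minimize $\sum_j[Y_j-\hat m_h(X_j)]^2+2\sigma^2\operatorname{tr}S_h$ over $H$. Put $N=\max\{16,\ n,\ \max_i|m(X_i)|/\sigma\}$. Then for all $t\ge0$,*

$$P\Big\{\Delta(\hat h_C)>C\sigma\sqrt{\log\log N+t}\Big\}\le e^{-t},$$

*where $C$ depends only on the dimension.*

The source of the cost is the design-dependent part of the bias. For smooth $f$ this part is approximately proportional to $h^2m'f'/f$ (see Fan, 1992), so its direction hardly changes with $h$. For rough $f$ the direction turns as $h$ moves. The ASE curve can then have many valleys of equal expected depth, and the data do not reveal which is deepest. The normal kernel allows only polylogarithmically many essentially different valleys, while the kernels (2.1) allow a power of $n$.

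The least favourable $f$ in Theorem 2 changes with $n$, so there is no conflict with limit theorems for a fixed smooth model. It converges uniformly to $1$, and its optimal bandwidths are within an arbitrarily small power of $n$ of $n^{-1/5}$. We determine orders and not constants, and Theorem 1(i) is proved only for small Lipschitz constants.

## 3. Proofs

Rescale so that $\sigma=1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_2$ for the norm of $L^2(\mathbb T)$. The symbol $m$ also denotes the vector $(m(X_i))$. Constants $c,C>0$ may change from line to line. "With high probability" means with probability $1-O(n^{-10})$, uniformly over the models concerned.

Let $\bar S_h$ be the leave-one-out matrix, which has zero diagonal. Put

$$b_h=S_hm-m,\qquad v_h=(b_h,S_h)\in\mathbb R^{n\times(n+1)},\qquad \ell(h)=\|S_hY-m\|.$$

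Thus $\ell=(nd_A)^{1/2}$. The same notation is used when another family, such as $\bar S_h$, takes the place of $S_h$.

We say that a family satisfies **condition $\mathcal E(\Lambda)$**, where $\Lambda\ge3$, if the following holds with some constant $a$. For all $r\ge1$ and $0<\gamma\le1$, every $\gamma r$-separated subset of $\{v_h:h\in H,\ \|v_h\|\le r\}$ has at most $\Lambda\gamma^{-a}$ points.

Lemma 1 turns this condition into a regret bound, by chaining and slicing in the manner of Kneip (1994) and Bellec and Yang (2019). Lemmas 2–5 verify the condition. Lemmas 6 and 7 prepare the lower bound.

**Lemma 1.** *Let $S_h$ be a continuous family of nonrandom matrices on a compact set $H$, with $\|S_h\|_{op}\le C_0$, satisfying $\mathcal E(\Lambda)$. Let $h_0$ minimize $\ell(h)$, and let $h_1$ minimize $\|Y-S_hY\|^2+2\operatorname{tr}S_h$. Put $x=\log\Lambda+t$ with $t\ge0$. With probability at least $1-e^{-t}$,*

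$$\ell(h_1)-\ell(h_0)\le C\sqrt x,\qquad \|v_{h_0}\|+\|v_{h_1}\|\le C\big(\min_h\|v_h\|+\sqrt x\big),$$

*where $C$ depends only on $C_0$ and $a$.*

**Proof:** The criterion equals $\|\epsilon\|^2+\ell(h)^2-2Z_h$, and $\ell(h)^2=\|v_h\|^2+W_h$, where

$$Z_h=\epsilon^Tb_h+\epsilon^TS_h\epsilon-\operatorname{tr}S_h,\qquad W_h=2\epsilon^TS_h^Tb_h+\|S_h\epsilon\|^2-\|S_h\|^2 .$$

We use Theorem 3.5 of Dirksen (2015) in its entropy form. Suppose that the increments of a process exceed $d_2\sqrt y+d_1y$ in absolute value with probability at most $2e^{-y}$, for two semimetrics $d_1,d_2$. Then for $y\ge1$, with probability at least $1-e^{-y}$, its oscillation is at most

$$C\Big\{\int_0^\infty\!\!\sqrt{\log \mathcal N(d_2,s)}\,ds+\int_0^\infty\!\!\log \mathcal N(d_1,s)\,ds+\sqrt y\operatorname{diam}d_2+y\operatorname{diam}d_1\Big\},$$

where $\mathcal N$ denotes the covering number.

Work on $\{\|v_h\|\le r\}$ and write $D=\|v_h-v_{h'}\|$. By the Hanson–Wright inequality we may take $d_2=CD$ for $Z$ and $d_2=Cr\min(1,D)$ for $W$, with $d_1=C\min(1,D)$ for both. Hence, if $r^2\ge\log\Lambda+y$, then with probability at least $1-6e^{-y}$,

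$$\sup_{\|v_h\|\le r}|Z_h|\le Cr\sqrt{\log\Lambda+y},\qquad\sup_{\|v_h\|\le r}|W_h|\le Cr\sqrt{\log(\Lambda r)+y}. \tag{3.1}$$

Let $r_0=\max(\min_h\|v_h\|,C_1\sqrt x)$. Apply (3.1) with $r=r_k=2^kr_0$ and $y=t+k+3$, for all $k\ge0$. The total failure probability is below $e^{-t}$. If $C_1$ is large, we obtain $2|Z_h|+|W_h|\le r_k^2/32$ whenever $\|v_h\|\le r_k$.

It follows that $\ell^2$ and $\ell^2-2Z$ both exceed $3r_0^2$ when $\|v_h\|>2r_0$. Both are below $2r_0^2$ at the minimizer of $\|v_h\|$. So $\|v_{h_0}\|,\|v_{h_1}\|\le2r_0$, and

$$\ell(h_1)^2-\ell(h_0)^2\le2(Z_{h_1}-Z_{h_0})\le Cr_0\sqrt x .$$

If $r_0=C_1\sqrt x$, take square roots. Otherwise $\ell(h_1)^2\ge7r_0^2/8$, and we divide by $\ell(h_1)+\ell(h_0)$. □

In Lemmas 2 and 3 the kernel is normal, $N$ is as in Theorem 3, and $r_{ij}=|X_i-X_j|$. The matrix $S_h$ is obtained by dividing each row of $(e^{-r_{ij}^2/2h^2})$ by its sum. For $\bar S_h$ the diagonal is deleted first.

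**Lemma 2.** *Consider $S_h$ or $\bar S_h$, and suppose that all row sums before normalization are at least $1$ for $h\in[h_1,h_2]$. Let $r\ge1$ and $0<\gamma\le1$. A $\gamma r$-separated subset of $\{v_h:h_1\le h\le h_2,\ \|v_h\|\le r\}$ has at most $C\{1+\log(h_2/h_1)\}\gamma^{-1}\log^4(N/\gamma)$ points.*

**Proof:** Fix $h'\in[h_1,h_2]$ and write $h^{-2}=(1+z)h'^{-2}$, with $z$ complex and $|z|\le z_0=(40\log N)^{-1}$. Each weight has the form $e^{-(1+z)s}$ with $s\ge0$. If $s\le4\log N$, it differs from $e^{-s}$ by at most $e^{-s}/8$. If $s>4\log N$, its modulus is at most $N^{-3}$. So every row sum has modulus at least $1/2$. Therefore $v$ is holomorphic on the disc, with $\|v\|\le N^4$.

On $[-z_0/2,z_0/2]$, the Taylor polynomial $P$ of some degree $k\le C\log(N/\gamma)$ is within $\gamma/4$ of $v$. Since $\|P\|^2$ is a polynomial of degree at most $2k$, the set where $\|P\|\le2r$ consists of $O(k)$ intervals.

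Markov's inequality says that $\max|g'|\le2k^2\max|g|/l$ for a polynomial $g$ of degree $k$ on an interval of length $l$. Apply it to $\langle P,e\rangle$ for unit vectors $e$. On each of the intervals, the curve $P$ then has length at most $4k^2r$. The points of the separated set remain $\gamma r/2$-separated under $P$, so at most $Ck^3/\gamma$ of them arise from this range of $z$. Finally, $C\{1+\log(h_2/h_1)\}\log N$ such ranges cover $[h_1,h_2]$. □

An arbitrary design may have structure on about $n$ widely separated scales, so Lemma 2 does not suffice for Theorem 3. We show that smoothers at distant scales behave like nested projections, and use Cotlar's idea of almost orthogonality.

**Lemma 3.** *In the setting of Theorem 3, $\|S_h\|_{op}\le C_0$, and $\mathcal E(C\log^5N)$ holds with $a=4$. The constants depend only on the dimension.*

**Proof:** The norm bound is the usual covering argument (cf. Devroye and Wagner, 1980). Partition the space into cubes or arcs $A$ of diameter at most $h$ and comparable to $h$. If $X_i\in A$, the $i$th row sum before normalization is at least $e^{-1/2}\#\{l:X_l\in A\}$. So the $j$th column sum of $S_h$ is at most $e^{1/2}\sum_A\exp\{-\operatorname{dist}(X_j,A)^2/2h^2\}\le C$. The rows of $S_h$ sum to one, and Schur's test applies.

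Next, the $i$th and $j$th rows of $S_{h'}$ differ entrywise by at most $2nr_{ij}/h'$, and so do those of $S_{h'}^T$. Also $\sum_jS_h(i,j)r_{ij}\le nh$. Hence

$$\max\big\{\|(I-S_h)S_{h'}\|,\ \|(I-S_h)S_{h'}^T\|\big\}\le\tau:=2n^3/Q\qquad\text{if } h'\ge Qh. \tag{3.2}$$

Take $Q=128N^5/\gamma^2$, so that $\tau\le\gamma^2/(64N^2)$. Consider a $\gamma r$-separated set as in $\mathcal E$. By Lemma 2, each block $[Q^j,Q^{j+1})$ contains at most $C\gamma^{-1}\log^5(N/\gamma)$ of its bandwidths. It remains to show that $O(\gamma^{-2})$ blocks are occupied.

If $4s+3$ blocks are occupied, we can choose bandwidths $h_0<\dots<h_{2s+1}$ from the set with successive ratios at least $Q$. Put

$$T_k=S_{h_{2k-1}}-S_{h_{2k}}\quad(1\le k\le s),\qquad V=\big(-b_{h_{2s+1}},\ S_{h_0}^T\big).$$

Then $\|V\|^2\le2r^2$. By (3.2), $\|T_kS_{h_{2s+1}}\|\le2\tau$ and $\|T_kS_{h_0}^T-T_k\|\le2\tau$. So $T_kV$ is within $2\tau(\|m\|+1)\le\gamma/2$ of

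$$(T_km,\,T_k)=v_{h_{2k-1}}-v_{h_{2k}},$$

which gives $\|T_kV\|\ge\gamma r/2$.

Again by (3.2), $\|T_kT_l^T\|\le4\tau$ for $k\ne l$. If $T$ is the matrix obtained by stacking the $T_k$, then $\|TT^T\|_{op}\le4C_0^2+4s\tau$. Therefore

$$s\gamma^2r^2/4\le\|TV\|^2\le2r^2(4C_0^2+4s\tau),$$

and $s\le64C_0^2/\gamma^2$. □

We return to the circle. For the equally spaced design put $f\equiv1$. Let $K_h=h^{-1}K(\cdot/h)$, $f_h=K_h*f$, and

$$\beta_h(x)=f_h(x)^{-1}\int K(u)\{m(x+hu)-m(x)\}f(x+hu)\,du .$$

Note that $|\beta_h|\le Ch$. For the normal kernel, integrating over $\mathbb R$ instead of $|u|\le1/(2h)$ makes an error $O(e^{-cn^{2\delta}})$, which is absorbed below. Let $\|\cdot\|_f$ be the norm of $L^2(f)$.

**Lemma 4.** *Assume (b) and (c). Let the design be equally spaced, or iid with $1/2\le f\le2$. With high probability the following hold for all $h,h'\in H_n$, for both $S_h$ and $\bar S_h$ (derivatives are taken almost everywhere):*

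$$\|S_h\|_{op}+\|h\partial_hS_h\|_{op}\le C,\quad\|S_h\|\asymp h^{-1/2},\quad\|h\partial_hS_h\|\le Ch^{-1/2},\quad\|b_h\|\le C\sqrt n\,h; \tag{3.3}$$

$$\max_j|(b_h)_j-\beta_h(X_j)|\le C\sqrt{\frac{h\log n}n},\qquad h\|S_h\|^2=\int K^2+O\Big(\|f-1\|_\infty+\sqrt{\frac{\log n}{nh}}\Big); \tag{3.4}$$

$$\big|\|b_h\|-\sqrt n\|\beta_h\|_f\big|+\big|\|b_h-b_{h'}\|-\sqrt n\|\beta_h-\beta_{h'}\|_f\big|\le n^{-\delta/3}. \tag{3.5}$$

*In particular, the curve $v_h$ has length at most $Cn$, so $\mathcal E(Cn)$ holds with $a=1$.*

**Proof:** With high probability, every arc of length $l\ge n^{-1+\delta/2}$ holds between $nl/4$ and $4nl$ design points. The denominators are then of exact order $nh$. The entries of $S_h$ and $h\partial_hS_h$ are at most $C(nh)^{-1}e^{-|X_i-X_j|/h}$ in absolute value. This gives (3.3).

For iid design, apply Bernstein's inequality to the sums over $i$ of

$$K\Big(\frac{X_i-x}h\Big),\qquad K^2\Big(\frac{X_i-x}h\Big),\qquad K\Big(\frac{X_i-x}h\Big)\frac{m(X_i)-m(x)}h .$$

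Each is within $C\sqrt{nh\log n}$ of its mean. A polynomially fine grid makes this uniform in $x$ and $h$. Deleting one term changes the sums by $O(1)$, so (3.4) follows for both families.

If $|F|\le s$, Bernstein's inequality also shows that $\{\sum_jF(X_j)^2\}^{1/2}$ is within $Cs\sqrt{\log n}$ of $\sqrt n\|F\|_f$. Take $F=\beta_h$ or $\beta_h-\beta_{h'}$, with $s=Cn^{-\delta}$, and use a grid again. Together with (3.4) this gives (3.5).

For the equally spaced design, replace Bernstein's inequality by the fact that $|\sum_jG(j/n)-n\int G|$ is at most the total variation of $G$. That variation is $O(1)$ for the three summands above, and $O(n^{-\delta})$ for $G=F^2$. □

**Lemma 5.** *There is $\eta_0>0$, depending only on $K$, such that if $f\in\mathcal F_1(\eta_0)$, both families satisfy $\mathcal E(C)$ on the event of Lemma 4.*

**Proof:** Let $m_k$ be the Fourier coefficients of $m$, let $\hat K(s)=\int K(u)\cos(su)\,du$, and put

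$$\Gamma(h)=\sum_k|m_k|^2\min(1,k^4h^4).$$

By (b),

$$1-\hat K(s)\asymp\min(1,s^2),\qquad\Psi(s):=\int_0^{|s|}|\hat K'|\le C\min(1,s^2).$$

Write $\beta_h=p_h+e_h$ with $p_h=K_h*m-m$. Then $\|p_h\|_2^2\asymp\Gamma(h)$, and

$$e_h(x)=\int\{m(x+y)-m(x)\}\,K_h(y)\frac{f(x+y)-f_h(x)}{f_h(x)}\,dy .$$

The factor multiplying the braces, and its derivative in $\log h$, are bounded by $C\eta_0e^{-|y|/h}$. For $h\le h_+\le1$, Minkowski's inequality and Parseval's identity therefore give

$$\|e_h\|_2+\|h\partial_he_h\|_2\le C\eta_0h\Big\{\sum_k|m_k|^2\min(1,k^2h^2)\Big\}^{1/2}\le C\eta_0\frac h{h_+}\Gamma(h_+)^{1/2}. \tag{3.6}$$

Taking $h_+=h$ shows that $\|\beta_h\|_f^2\asymp\Gamma(h)$ if $\eta_0$ is small.

Now let $h_-$ and $h_+$ be the extreme points of $\{h\in H_n:\|v_h\|\le r\}$. By (3.3) and (3.5), $h_-^{-1/2}\le Cr$ and $n\Gamma(h_+)\le Cr^2$. By (3.3) and (3.6), the curves $S_h$ and $\sqrt n\,e_h$ have length at most $Cr$ on $[h_-,h_+]$. The function $\lambda(h)=n\sum_k|m_k|^2\Psi(2\pi kh)^2$ is increasing, and

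$$\lambda(h_+)\le Cr^2,\qquad n\|p_h-p_{h'}\|_2^2\le|\lambda(h)-\lambda(h')| .$$

Using (3.5), we can thus split $[h_-,h_+]$ into $C\gamma^{-2}$ intervals, on each of which $\|v_h-v_{h'}\|<\gamma r/2+n^{-\delta/3}$. This settles the case $\gamma\ge2n^{-\delta/3}$. For smaller $\gamma$, Lemma 4 gives the bound $Cn/\gamma\le C\gamma^{-1-3/\delta}$. □

The next lemma uses Dudley's bound, Gaussian concentration, Sudakov's minoration and the Sudakov–Fernique inequality. The last of these says that, of two Gaussian vectors with the same mean, the one with larger increment variances has the larger expected maximum (Adler and Taylor, 2007, Theorem 2.2.3).

**Lemma 6.** *Let $\xi,\zeta$ be independent, continuous, centred Gaussian processes on a compact interval of length at most $J^C$. Suppose that*

$$E\xi_t^2\le C,\qquad E(\xi_t-\xi_s)^2\le C|t-s|,\qquad E(\zeta_t-\zeta_s)^2\ge c\ \text{ when }|t-s|\ge L.$$

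*Let $G\ge0$ be continuous and vanish at $J$ points that are $L$-separated. Then for large $J$,*

$$E\sup(\xi+\zeta-G)-E\sup(\xi-G)\ge c'\sqrt{\log J},$$

*where $c'>0$ and the threshold for $J$ depend only on $c,C,L$.*

**Proof:** Call the two expectations $A_1$ and $A_0$. Sudakov's minoration on the $J$ zeros of $G$ gives $A_1\ge c_1\sqrt{\log J}$.

Cut the interval into cells of length $1/\log J$, and let $t_i$ minimize $G$ on the $i$th cell. By Dudley's bound and Gaussian concentration, the largest oscillation of $\xi$ over a cell has expectation $O(1)$. So $A_0\le E\max_i(\xi-G)(t_i)+O(1)$.

Sort the $t_i$ by the residue of $i$ modulo $\lceil L\log J\rceil+1$. Each class is $L$-separated. The maximum over a class has sub-Gaussian deviations of order one, so some class $\mathcal C$ satisfies

$$A_0\le E\max_{\mathcal C}(\xi-G)+O(\sqrt{\log\log J}).$$

On $\mathcal C$ the increment variances of $\xi+\zeta$ dominate those of $\lambda\xi$, where $\lambda=(1+c/4C)^{1/2}>1$. By the Sudakov–Fernique inequality and $G\ge0$,

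$$A_1\ge E\max_{\mathcal C}(\lambda\xi-G)\ge\lambda\,E\max_{\mathcal C}(\xi-G).$$

Hence $A_1-A_0\ge(1-\lambda^{-1})A_1-O(\sqrt{\log\log J})$. □

We now construct a risk curve with many valleys of exactly equal depth. Fix a nonconstant trigonometric polynomial $m_0$ in the interior of $\mathcal M$. Put $\mu_2=\int u^2K$, $c_*=\mu_2\|m_0''\|_2/2$ and $\psi(s)=s\hat K'(s)$. Under (b), both $\hat K'$ and $\hat K''$ are $O(s^{-2})$. So for $s>0$,

$$|\psi(s)|\le C\min(s^2,s^{-1}),\qquad|s\psi'(s)|\le C,\qquad\psi(s)\sim-\mu_2s^2\quad(s\to0). \tag{3.7}$$

Let $\nu=n^\kappa$ with $0<\kappa\le1/30$, let $B=n^{1/10}\nu^2$, and write $h=n^{-1/5}y$. Given a finite set $\Omega\subset2\pi\mathbb N$ of positive frequencies and amplitudes $a_\omega\ge0$, define a vector $\theta(h)$ indexed by $\Omega\cup\{0\}$, and a function $\rho$, by

$$\theta_0(h)=c_*(y/\nu)^2,\qquad\theta_\omega(h)=a_\omega\psi(\omega h),\qquad\rho(h)=\|\theta(h)\|^2+\frac{\int K^2}{y\nu^4}.$$

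The risk will turn out to be approximately $B^2\rho(h)$.

**Lemma 7.** *For large $n$ there are $\Omega$, $(a_\omega)$, a compact interval $\mathcal I$ and numbers $\rho_0$, $q\ge1$ and $J$ with the following properties. The constants $c,C,L$ do not depend on $n$ or $\kappa$.*

1. *$|\Omega|\le\nu^C$, $a_\omega\le\nu^C$ and $\omega\le n^{1/5}\nu^C$. The points of $\Omega\cup\{0\}$ are at least $n^{1/5}\nu^{-C}$ apart.*
2. *On $\mathcal I$ we have $\nu^{-1}\le y\le C\nu$ and $c\le\rho_0\le\rho\le C$. Outside $\mathcal I$ we have $\rho\ge\rho_0+c$.*
3. *Put $t=q\log h$. On $\mathcal I$, $\|\theta(h)-\theta(h')\|^2$ is at most $C|t-t'|$, and it is at least $c$ when $|t-t'|\ge L$.*
4. *In the variable $t$, the interval $\mathcal I$ has length at most $J^C$, and $\rho=\rho_0$ at $J$ points that are $L$-separated.*

*One can take $J\asymp\log\nu$ under (b), and $J\asymp\nu$ for the kernels (2.1).*

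**Proof:** Both constructions use the Poincaré–Miranda theorem (see Kulpa, 1997). If $F:[0,1]^k\to\mathbb R^k$ is continuous, and each $F_j-\rho_0$ has opposite signs on the faces $\tau_j=0$ and $\tau_j=1$, then at some point all the $F_j$ equal $\rho_0$.

*General kernels.* By (3.7) there are $s_0,c_0>0$ with $\psi^2\ge c_0$ on $[s_0,2s_0]$. Attach to the frequency $\omega_k=2\pi2^k$ the octave $[s_0/\omega_k,2s_0/\omega_k]$ of bandwidths. Let $\Omega$ consist of those $\omega_k$ whose octaves meet $\{\nu^{-5}\le y\le\nu^2\}$.

Inside $\{\nu^{-1}\le y\le1\}$ choose $J_1\asymp\log\nu$ adjacent intervals $\mathcal I_j$, each made of $2l+1$ octaves. Here $l$ is a large constant. Let $\mathcal I$ be their union. Put $a_\omega^2=\tau_j\in[0,1]$ if the octave of $\omega$ lies in $\mathcal I_j$, and $a_\omega=1$ otherwise.

Outside $\mathcal I$ we have $\rho\ge c_0$. For $\nu^{-5}\le y\le\nu^2$ this comes from the octave containing $h$. For other $y$ it comes from $\theta_0^2$ or from the last term of $\rho$. On $\mathcal I$ those two terms are $o(1)$.

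Let $F_j(\tau)=\min_{\mathcal I_j}\rho$. If $\tau_j=1$, then $F_j\ge c_0$. If $\tau_j=0$, evaluating $\rho$ in the middle octave of $\mathcal I_j$ and using (3.7) gives $F_j\le C4^{-l}+o(1)<c_0/2$. So some $\tau$ makes every $F_j$ equal to $\rho_0=c_0/2$.

Take $q=1$. By (3.7), $\sum_k|\psi(\omega_kh)|\le C$, and

$$|\psi(\omega h)-\psi(\omega h')|^2\le C|t-t'|\,\{|\psi(\omega h)|+|\psi(\omega h')|\}.$$

This gives the upper bound in property 3. For $h<h'$, one of $|\psi(\omega h)|$ and $|\psi(\omega h')|$ is at most $C(h/h')^{1/2}$. Hence $|\langle\theta(h),\theta(h')\rangle|\le C(h/h')^{1/2}+o(1)$, while $\|\theta\|^2\ge\rho_0-o(1)$. This gives the lower bound for large $L$. Keeping a fixed fraction of the minimizers gives property 4, and property 1 is clear.

*The kernels (2.1).* Here $\psi(s)$ is a constant multiple of $s^{1/2-p}$ times the Bessel function of order $p+3/2$. So there are constants $c_p\ne0$ and $\chi$ such that, for $s\ge1$,

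$$\psi(s)=c_ps^{-p}\{\cos(s-\chi)+O(s^{-1})\},\qquad\psi'(s)=O(s^{-p}). \tag{3.8}$$

Let $\omega_*$ be the element of $2\pi\mathbb N$ nearest to $c_*^{1/2}n^{1/5}/\nu$, and put $s=\omega_*h$. Then $\theta_0^2=s^4\{1+O(\nu^{-5})\}$, and the last term of $\rho$ has exact order $\nu^{-5}/s$. Let

$$q=\lceil\nu^6\rceil,\qquad J_1=\lceil\nu\rceil,\qquad s_j=1+j/J_1^2\quad(1\le j\le J_1),\qquad\mathcal I=\{1/2\le s\le3/2\}.$$

Use the frequencies $k\omega_*$ for $q<k\le2q$, with squared amplitudes

$$a_k^2=\frac{4k^{2p}}{p\,q\,c_p^2}\Big\{1-\frac1{2J_1}\sum_j\tau_j\cos(2ks_j-2\chi)\Big\},\qquad\tau_j\in[0,1].$$

Property 1 holds. Put $D(x)=q^{-1}\sum_k\cos2kx$. From (3.8) and the bound $|\sum_ke^{2ikx}|\le1/|\sin x|$ we obtain, for $1/q\le s\le3/2$,

$$\sum_ka_k^2\psi(ks)^2=\frac2p\,s^{-2p}\Big\{1-\frac1{4J_1}\sum_j\tau_jD(s-s_j)+O\Big(\frac1{qs}\Big)\Big\}. \tag{3.9}$$

Outside $\mathcal I$ we have $\rho\ge4$. For $s>3/2$ this comes from $\theta_0^2$. For $C/q\le s<1/2$ it comes from (3.9), since $4^p/p\ge4$. For $s<C/q$, the last term of $\rho$ is at least $c\nu$.

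The function $P(s)=(2/p)s^{-2p}+s^4$ has its minimum $P(1)\in(1,3]$ at $s=1$, and $P(s_j)=P(1)+O(J_1^{-2})$. Let $\mathcal I_j$ be the set of points of $\mathcal I$ for which $s_j$ is a nearest point among the $s_i$. On $\mathcal I_j$ we have $D(s-s_i)=O(J_1^2/q)$ for $i\ne j$, and so

$$\rho=P(s)-\frac{\tau_j\,s^{-2p}D(s-s_j)}{2pJ_1}+O(J_1^{-2}).$$

Thus $F_j=\min_{\mathcal I_j}\rho$ is at least $P(1)-O(J_1^{-2})$ when $\tau_j=0$. It is at most $P(1)-1/(2pJ_1)+O(J_1^{-2})$ when $\tau_j=1$. So some $\tau$ makes every $F_j$ equal to $\rho_0=P(1)-1/(4pJ_1)$. The minimizers with even $j$ are $J_1^{-2}$-separated in $s$, and $q/J_1^2\to\infty$. This proves properties 2 and 4.

Finally, $a_k^2\asymp k^{2p}/q$ and $q|s-s'|\asymp|t-t'|$. By (3.8), $\|d\theta/ds\|\le Cq$ on $\mathcal I$. Since $\theta$ is bounded there, the upper bound in property 3 follows. Also

$$\|\theta(h)-\theta(h')\|^2\ge\frac cq\sum_k\{s^{-p}\cos(ks-\chi)-s'^{-p}\cos(ks'-\chi)\}^2-O(q^{-2})\ge c'-O\Big(\frac1{q|s-s'|}\Big),$$

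which gives the lower bound. □

We can now complete the proofs of the theorems. **Theorem 3** follows at once from Lemmas 1 and 3.

**Proof of Theorem 1.** Condition on a design for which the conclusions of Lemma 4 hold. Both $S_h$ and $\bar S_h$ satisfy $\mathcal E(\Lambda)$. We have $\Lambda=C$ in case (i) by Lemma 5, $\Lambda=Cn$ in case (ii) by Lemma 4, and $\Lambda=C\log^5n$ in case (iii) by Lemma 2.

Apply Lemma 1 to both families, with $t\le10\log n$. For $\bar S_h$ the criterion is $nCV(h)$, because the trace vanishes. So with probability at least $1-2e^{-t}$,

$$\|\bar S_{\hat h}Y-m\|\le\|\bar S_{\hat h_0}Y-m\|+C\sqrt{\log\Lambda+t}.$$

Taking $h=n^{-1/3}$ in (3.3) shows that $\min_h\|v_h\|\le Cn^{1/6}$. On the same event, the second conclusion of Lemma 1 then gives $\hat h,\hat h_0\ge cn^{-1/3}$.

Now $(S_hY-\bar S_hY)_j=S_h(j,j)\,(Y-\bar S_hY)_j$. Hence, with high probability, $\|S_hY-\bar S_hY\|\le C\|Y\|/(nh)=O(n^{-1/6})$ at both bandwidths. We conclude that

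$$P\{\Delta(\hat h)>C\sqrt{\log\Lambda+t}\}\le2e^{-t}+O(n^{-10}),\qquad0\le t\le10\log n.$$

Integrate over $t$. The remaining event contributes $o(1)$, because $\Delta\le\sqrt n(\max_i|Y_i|+\|m\|_\infty)$ always. □

**Proof of Theorem 2.** Take the objects of Lemma 7. The exponents of $\nu$ below do not depend on $\kappa$, and $\kappa$ is chosen small after them.

*The design and the prior.* Let $f=1+g$, where

$$g(x)=\frac{\sqrt2\,B}{\sqrt n\,\|m_0'\|_2}\sum_{\omega\in\Omega}a_\omega\,\omega\cos\omega x .$$

For some $C_2>0$ we have $\|g\|_\infty\le n^{-1/5}\nu^{C_2}$ and $\|g'\|_\infty\le\nu^{C_2}$. The Hölder constant of $g$ is therefore at most $2n^{-(1-\alpha)/5}\nu^{C_2}$. So $f\in\mathcal F_\alpha(\eta)$ for small $\kappa$ and large $n$.

By property 1, the bounded functions

$$\varphi_0=m_0''/\|m_0''\|_2,\qquad\varphi_\omega(x)=\sqrt2\,m_0'(x)\sin(\omega x)/\|m_0'\|_2$$

are orthonormal in $L^2(\mathbb T)$ for large $n$. Draw the regression function as

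$$m=m_0+n^{-1/2}\sum_{\omega\in\Omega\cup\{0\}}U_\omega\varphi_\omega,$$

where $U$ is a standard normal vector independent of the design and the errors. Since $\|m-m_0\|_{C^2}\le n^{-1/10}\nu^C\max|U_\omega|$, we have $m\in\mathcal M$ with high probability. Also $E\Delta^2=O(n^2)$ under the prior. It therefore suffices to bound the Bayes regret from below.

Let $\Phi$ be the matrix with entries $n^{-1/2}\varphi_\omega(X_j)$. By Hoeffding's inequality and the bound on $g$, with high probability

$$\|\Phi^T\Phi-I\|_{op}\le n^{-1/5}\nu^C. \tag{3.10}$$

From now on, condition on a design that satisfies (3.10) and the conclusions of Lemma 4 for $m_0$. Write

$$S_hY-m=b_h+A_hz,\qquad b_h=S_hm_0-m_0,\quad A_h=\big((S_h-I)\Phi,\ S_h\big),\quad z=\binom U\epsilon .$$

The vector $z$ is standard normal, and $\|A_h\|_{op}+\|h\partial_hA_h\|_{op}\le C$. Put $R(h)=E\ell(h)^2=\|b_h\|^2+\|A_h\|^2$.

*The risk curve.* Taylor expansion of $m_0$ gives

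$$\beta_h(x)=\tfrac12\mu_2h^2m_0''(x)+h\,m_0'(x)\int uK(u)g(x+hu)\,du+O\{h(h+\|g\|_\infty)^2\}. \tag{3.11}$$

Because $\omega h\int uK(u)\cos(\omega x+\omega hu)\,du=\psi(\omega h)\sin\omega x$, the first two terms add up to $Bn^{-1/2}\sum_\omega\theta_\omega(h)\varphi_\omega(x)$.

Let $\mathcal W=\{\nu^{-5}\le y\le\nu^{C_2+2}\}$. For small $\kappa$ we have $\mathcal I\subset\mathcal W\subset H_n$. On $\mathcal W$, (3.4), (3.10) and (3.11) give

$$\|b_h-B\Phi\theta(h)\|\le n^{-1/10}\nu^C,\qquad\|A_h\|^2=h^{-1}\!\int K^2+O(\nu^C),\qquad R(h)=B^2\rho(h)+O(\nu^C). \tag{3.12}$$

For $h\in H_n$ below $\mathcal W$, we have $R(h)\ge c/h\ge c\nu B^2$. For $h\in H_n$ above $\mathcal W$, we have $\|g\|_\infty=o(h)$, so $(b_h)_j=h^2\{\mu_2m_0''(X_j)/2+o(1)\}$ and $R(h)\ge cnh^4\ge c\nu^4B^2$. Together with property 2, this shows that $R\ge(\rho_0+c)B^2$ on $H_n\setminus\mathcal I$.

*Reduction to a Gaussian process.* Gaussian concentration on a polynomially fine grid shows that, with high probability,

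$$\sup_{h\in H_n}\Big\{\big|\ell(h)-R(h)^{1/2}\big|+\big|\|A_hz\|-\|A_h\|\big|\Big\}\le C\sqrt{\log n}. \tag{3.13}$$

On this event, every $h\notin\mathcal I$ has larger loss than a fixed point of $\mathcal I$ at which $\rho=\rho_0$. Moving the selector to that point whenever it falls outside $\mathcal I$, we may assume that $\tilde h\in\mathcal I$.

On $\mathcal I$ we have $\|A_h\|\le CB\nu^{-3/2}$. Define

$$T_h=-\langle\Phi\theta(h),A_hz\rangle,\qquad G(h)=B\{\rho(h)-\rho_0\}/2 .$$

By (3.12) and (3.13), uniformly on $\mathcal I$,

$$\ell(h)^2=B^2\rho_0-2B\{T_h-G(h)\}+o(B),\qquad\ell(h)\le CB .$$

The exceptional event is negligible by the Cauchy–Schwarz inequality, and therefore

$$E\Delta(\tilde h)\ge c\Big[E\sup_{\mathcal I}(T-G)-E\{T_{\tilde h}-G(\tilde h)\}\Big]-o(1). \tag{3.14}$$

*What the data do not reveal.* Since $A_hz=S_h(Y-m_0)-\Phi U$, we can write $T=\xi+\zeta$ with

$$\xi_h=E(T_h\mid Y),\qquad\zeta_h=\theta(h)^T\Phi^T\Phi\,\{U-E(U\mid Y)\}.$$

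The vector $U-E(U\mid Y)$ is centred, normal and independent of $Y$, with covariance $(I+\Phi^T\Phi)^{-1}$. Hence $E\zeta_{\tilde h}=0$, and the last expectation in (3.14) is at most $E\sup_{\mathcal I}(\xi-G)$.

By (3.10), $E(\zeta_h-\zeta_{h'})^2\ge\|\theta(h)-\theta(h')\|^2/3$. Also $E\xi_h^2\le ET_h^2\le C$, and

$$E(\xi_h-\xi_{h'})^2\le C\big\{\|\theta(h)-\theta(h')\|^2+\|A_h-A_{h'}\|_{op}^2\big\}\le C|t-t'| .$$

By properties 2–4, Lemma 6 applies in the variable $t=q\log h$. It yields $E\Delta(\tilde h)\ge c\sqrt{\log J}$. We have $\log J\asymp\log\log n$ under (b), and $\log J\asymp\log n$ for the kernels (2.1). Averaging over the design completes the proof. □
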